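# A Local Minimum Remedy: When Variable Elimination Converges from Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Wherever the inner problem is nonsingular, variable elimination preserves stationary points and the number of negative Hessian eigenvalues, so it cannot remove a poor local minimum. We ask what it does at the remaining points, where hidden neurons collide. We answer this for Gaussian radial-basis networks with trainable centers, sums of exponentials, and sigmoid networks with trainable thresholds, all with scalar input. If the target has positive output weights, the joint objective has spurious local minima, whereas in the reduced objective both collisions and infinity are repelling. Consequently variable projection, run with gradient descent or Levenberg–Marquardt, recovers a target of width $n$ from **every** initialization with $n$ distinct centers. It needs no separation, over-parameterization or sign constraint. Any $2n+1$ samples suffice, and small noise is tolerated. The sign condition is sharp: for Gaussian or exponential neurons on a sufficiently fine grid, convergence from every start holds **if and only if** the target's output weights share one sign.

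## 1. Introduction

A network with one hidden layer is linear in its output weights, and these can be eliminated by least squares. We study the case in which each neuron has one nonlinear parameter, called its *center*. Let $\phi(t)\in\mathbb R^m$ list the outputs of the neuron with center $t$ on $m$ samples. Given data $y\in\mathbb R^m$, the joint method minimizes

$$F_y(\theta,a)=\tfrac12\Big\|y-\sum_{i=1}^n a_i\phi(\theta_i)\Big\|^2 .$$

Variable projection (VarPro) minimizes

$$f_y(\theta)=\tfrac12\|P_\theta^\perp y\|^2,$$

where $P_\theta$ is the orthogonal projector onto the span of the $\phi(\theta_i)$ and $P_\theta^\perp=\mathrm{Id}-P_\theta$. The data are equal or close to the output of a *teacher*

$$z=\sum_{j=1}^N b_j\phi(t_j),\qquad t_1<\dots<t_N,\quad b_j\ne0 .$$

We call the teacher *positive* if all $b_j>0$. Since $f_{-z}=f_z$, results for positive teachers also hold when all $b_j<0$.

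Gan et al. (2025) found experimentally that VarPro fits teachers far more reliably than the joint method. They attribute this to the conversion of saddle points into local maxima. Their inertia analysis requires a positive definite inner Hessian, which fails when two centers coincide.

A small example shows what can happen there. Take $\phi(t)=(1,t,t^2)$, $z=\frac12\phi(-\frac12)+\frac12\phi(\frac12)$ and $n=2$. Put $M_k=a_1\theta_1^k+a_2\theta_2^k$. Near $\theta=(0,0)$, $a=(2,-1)$ we have $M_0\ge\frac12$ and $M_0M_2-M_1^2=a_1a_2(\theta_1-\theta_2)^2\le0$. Hence $M_2\le 2M_1^2$, and

$$2F_z\ \ge\ M_1^2+(M_2-\tfrac14)^2\ \ge\ \tfrac1{16}.$$

So this point is a spurious local minimum with value $1/32$. The reduced function is

$$f_z(\theta)=\frac{(\theta_1\theta_2+\frac14)^2}{2\big(1+(\theta_1+\theta_2)^2+\theta_1^2\theta_2^2\big)}=\frac1{32}+\frac{\theta_1\theta_2}{4}-\frac{(\theta_1+\theta_2)^2}{32}+O(\|\theta\|^4).$$

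It has a strict saddle at the origin, with the same value. Elimination has turned a local minimum into a saddle. This suggests the question of this paper:

> *For which teachers does elimination remove every trap created by colliding neurons, so that the choice of initialization no longer matters?*

The answer depends on the signs of the teacher's weights.

- For a positive teacher and $n\ge N$, VarPro reaches zero loss from every start with distinct centers (Theorem 2). For $N\ge2$, the joint method fails on an open set of starts (Theorem 3).
- For Gaussian or exponential neurons on a fine grid and $n=N$, every teacher with mixed signs traps VarPro on an open set of starts (Theorem 4 and Corollary 1).
- For two such neurons of opposite sign, a spurious minimum exists at every width $2\le n\le m/2-1$ (Theorem 5).

**Notation.** We also regard $\theta$ as a multiset of real numbers. For multisets, $S+T$ adds multiplicities, $S-c$ removes one copy of $c$, and $p_S(t)=\prod_{s\in S}(t-s)$. A multiset is *even* if all its multiplicities are even. The divided difference of a function $u$ on $S$ is $u[S]$. We often use the identity $((t-c)u)[S]=u[S-c]$ for $c\in S$. Norms are Euclidean.

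## 2. Related Work and Analysis

VarPro was introduced by Golub and Pereyra (1973) and simplified by Kaufman (1975). Ruhe and Wedin (1980) studied its asymptotic rate. Michelena et al. (2026) and Kalra et al. (2026) quantify its basin of attraction for parametric dictionaries and spike deconvolution. These guarantees require a start near the solution.

The global results for elimination that we know rely on a surplus of parameters. Marion and Berthier (2023) fit step functions with sufficiently many steep sigmoids in a two-timescale regime. Barboni et al. (2025) work at infinite width. Dus (2026) excludes spurious minima at full-rank points under an over-parameterization hypothesis, which in our model forces $m\le 2n$. We treat the complementary range $m\ge2n+1$.

Several of our ingredients are classical. Fukumizu and Amari (2000) showed that duplicating a neuron can produce joint local minima; see Ding et al. (2026) for a recent treatment. Theorem 3 uses their construction. Jupp (1975) observed that symmetry flattens the reduced function across collisions, and viewed this as an obstacle to optimization. Total positivity (Karlin, 1968) has long been used to describe best approximations of positive mixtures (Kammler, 1979; Braess, 1986). It also gives convex recovery without separation (Schiebinger et al., 2018). Our use of even multisets follows the classical positivity argument for Gaussian quadrature. For two ReLU neurons with a fast readout, Sandbrink et al. (2026) observed that local minima depend on the teacher's signs.

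The closest result is due to Balanov and Bendory (2026). They prove that population EM for univariate Gaussian mixtures converges from every start with positive weights and distinct means. By counting zeros, they show that suboptimal stationary points have coincident means and are unstable under splitting. Theorem 1 is a least-squares counterpart of that step.

EM, however, keeps its weights in the probability simplex. The weights of VarPro can be negative, and they can diverge as centers merge, leaving derivatives of $\phi$ of any order below $n$ in the fitted model. With unconstrained weights, the joint analogue of their theorem is false (Theorem 3). We prove that elimination restores global convergence, for arbitrary sample locations and a whole class of neurons, and we show that the sign condition is necessary. This requires an analysis of collisions of every order and of diverging centers, together with a sign invariant for the converse.

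## 3. Main results

Throughout, $\phi$ is real analytic and $m\ge 2n+1$. For $S=\{s_1,\dots,s_k\}$ with $k\le m$, form the matrix

$$\big(\phi[s_1],\ \phi[s_1,s_2],\ \dots,\ \phi[s_1,\dots,s_k]\big).$$

Its column space $V_S$ is spanned by $\phi(c),\dots,\phi^{(\mu-1)}(c)$, where $c$ runs over $S$ and $\mu$ is the multiplicity of $c$. Let $P_S$ be the orthogonal projector onto $V_S$. Let $\Omega(S)$ be the exterior product of the columns. Its coordinates are the $k\times k$ minors $D_I(S)$, indexed by row sets $I$. For distinct points,

$$\Omega(S)=\frac{\phi(s_1)\wedge\dots\wedge\phi(s_k)}{\prod_{i<j}(s_j-s_i)},$$

so $\Omega(S)$ does not depend on the ordering. We set $V_\emptyset=\{0\}$ and $\Omega(\emptyset)=1$.

Our standing assumption is extended total positivity:

$$D_I(S)>0\quad\text{for all } S \text{ and } I \text{ with } |S|=|I|\le m. \tag{TP}$$

Section 4 verifies (TP) for the three models of the abstract. It implies $\dim V_S=|S|$, so $f_y$ extends to a symmetric analytic function on all of $\mathbb R^n$. At collisions we always mean this extension.

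### 3.1 Foundations: One Velocity Field for All Centers

By (TP),

$$\Gamma(S,S'):=\langle\Omega(S),\Omega(S')\rangle>0\qquad\text{whenever } |S|=|S'|\le 2n+1. \tag{1}$$

Since $\Gamma$ is the determinant of the inner products between two bases, no nonzero vector of $V_S$ is orthogonal to $V_{S'}$. Sections 3.1 and 3.2 use (TP) only through (1).

For $|S|\le2n$ put $q_S(t)=P_S^\perp\phi[S+t]$. Newton's interpolation formula and (1) give

$$P_S^\perp\phi(t)=p_S(t)q_S(t),\qquad \kappa_S(s,t):=\langle q_S(s),q_S(t)\rangle=\frac{\Gamma(S+s,S+t)}{\Gamma(S,S)}>0. \tag{2}$$

We describe the residual by a function $h_S^y$, and the fit by a polynomial $A_S^y$ of degree less than $|S|$:

$$h_S^y(t)=\langle y,q_S(t)\rangle,\qquad P_Sy=(A_S^y\phi)[S].$$

By Leibniz's rule for divided differences, $A_S^y$ exists and is unique. Both objects are linear in $y$, and symmetric and analytic in $S$. We drop the indices when they are clear. Note that $\langle P_S^\perp y,\phi(t)\rangle=p_S(t)h_S(t)$. For distinct centers, the optimal output weights are

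$$a_i=A_\theta(\theta_i)/p_\theta'(\theta_i). \tag{3}$$

Thus $A_\theta$ remains regular when the weights blow up.

**Lemma 1 (Basic Identities).** *For multisets of size at most $2n$, the following hold.*

*(a) If $c\in S$, then $A_S(c)=h_{S-c}(c)/\kappa_{S-c}(c,c)$. This number vanishes exactly when $P_Sy\in V_{S-c}$.*

*(b) If $Y$ is a set of distinct zeros of $h_S$, then $P_{S+Y}y=P_Sy$, $A_{S+Y}=p_YA_S$ and $h_S=p_Yh_{S+Y}$.*

*(c) For $u,v\in\mathbb R^m$, $\ \langle u,(\partial_iP_\theta)v\rangle=(A_\theta^uh_\theta^v+A_\theta^vh_\theta^u)(\theta_i)$.*

*Proof.* (a) We have $P_Sy-A_S(c)\phi[S]\in V_{S-c}$. Take the inner product with $q_{S-c}(c)$, which lies in $V_S$ and is orthogonal to $V_{S-c}$.

(b) The function $p_Sh_S$ vanishes on $S+Y$ with multiplicities. So the residual is orthogonal to $V_{S+Y}$ and the fit is unchanged. The formulas follow from the definitions.

(c) By continuity we may assume that the centers are distinct. The Golub–Pereyra formula for the derivative of a projector reads

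$$\langle u,(\partial_iP_\theta)v\rangle=a_i(u)\langle v,P_\theta^\perp\phi'(\theta_i)\rangle+a_i(v)\langle u,P_\theta^\perp\phi'(\theta_i)\rangle,$$

where $a(u)$ is the optimal weight vector for the data $u$. Insert (3) and $P_\theta^\perp\phi'(\theta_i)=p_\theta'(\theta_i)q_\theta(\theta_i)$. ∎

By (c), a single scalar function drives all the centers:

$$\partial_if_y(\theta)=-g_\theta(\theta_i),\qquad g_\theta:=A_\theta^yh_\theta^y. \tag{4}$$

Call $v\in\mathbb R^n$ a *splitting direction at $c$* if it is supported on the indices with $\theta_i=c$ and its entries sum to zero. For fixed $t$, the function $\theta\mapsto g_\theta(t)$ is symmetric, so its derivative along $v$ vanishes. Differentiating (4) therefore gives

$$\nabla^2f_y(\theta)\,v=-g_\theta'(c)\,v. \tag{5}$$

For the teacher, (2) yields

$$h_S^z(s)=\sum_j b_j\,p_S(t_j)\,\kappa_S(s,t_j). \tag{6}$$

Hence, for a positive teacher,

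$$h_E^z>0\ \text{ on }\mathbb R\quad\text{if $E$ is even, $|E|\le 2n$, and $E$ omits some $t_j$.} \tag{7}$$

Taking $E=S+S$ shows, for a positive teacher and $|S|\le n$, that $z\in V_S$ exactly when $S$ contains every $t_j$.

### 3.2 Reshaping Curvature: Every Collision Repels

**Question 1.** *Where are the suboptimal stationary points of the reduced function, and how is it curved there?*

**Theorem 1 (Structure of Stationary Points).** *Let the teacher be positive, and let $\theta$ be a stationary point of $f_z$ with $f_z(\theta)>0$. Let $Y$ be the set of centers of odd multiplicity.*

*(i) The function $h_\theta$ is $p_Y$ times a positive function, and $g_\theta'(c)>0$ at every center $c$. Hence every nonzero splitting direction is a Hessian eigenvector with a negative eigenvalue.*

*(ii) If the centers are distinct, then all output weights are positive and $n<N$.*

*Proof.* (i) By (4), $A_\theta h_\theta$ vanishes at every center. Let $Y_+$ consist of the points of $Y$ at which $h_\theta$ vanishes, and put $Y_-=Y\setminus Y_+$. Then $A_\theta$ vanishes on $Y_-$.

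The multiset $E=\theta+Y_+-Y_-$ is even and has size at most $2n$. It omits a teacher center, because $f_z(\theta)>0$. So $h_E>0$ by (7).

Let $u=P_\theta z$. Since $p_{Y_-}$ divides $A_\theta$, we have $u\in V_{\theta-Y_-}\subset V_E$. By Lemma 1(b), $z-u$ is orthogonal to $V_{\theta+Y_+}\supset V_E$. Thus $u=P_Ez$, and so $p_\theta h_\theta=p_Eh_E$. Equivalently,

$$p_{Y_-}h_\theta=p_{Y_+}h_E .$$

At a point of $Y_-$, the left side would vanish and the right side would not. Hence $Y_-$ is empty, and

$$h_\theta=p_Yh_E,\qquad A_E=p_YA_\theta,\qquad g_\theta=A_Eh_E .$$

Let $c$ be a center. Since $g_\theta(c)=0$, we have $A_E(c)=0$. Therefore $u=P_{E-c}z$ and $A_E(t)=(t-c)A_{E-c}(t)$. By Lemma 1(a) and (7),

$$A_E'(c)=A_{E-c}(c)=\frac{h_{E-c-c}(c)}{\kappa_{E-c-c}(c,c)}>0 .$$

Thus $g_\theta'(c)=A_E'(c)h_E(c)>0$, and (5) gives the last claim.

(ii) Now $E=\theta+\theta$. By (3), $0<A_E'(\theta_i)=p_\theta'(\theta_i)^2a_i$. Suppose $N\le n$, and choose a multiset $T$ of size $n$ containing the teacher centers. The residual lies in $V_{\theta+T}$ and is orthogonal to $V_{\theta+\theta}$. By (1) it is zero, a contradiction. ∎

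**Remark 1.** For a positive teacher and $n\ge N$, every suboptimal stationary point has a collision. So the full-rank conversion of saddles into maxima never occurs in this model.

### 3.3 The Far Landscape: Infinity Repels

**Question 2.** *Can some centers drift to infinity while the gradient tends to zero?*

The reduced function is bounded, so descent alone does not exclude this. We use a comparison of minors that is uniform in all but one of the centers.

**Lemma 2 (Uniform Comparison).** *For any $s,s'\in\mathbb R$ there is a constant $C$ such that*

$$C^{-1}\le \frac{D_I(Z+s)}{D_I(Z+s')}\le C$$

*for every real multiset $Z$ with $|Z|<m$ and every row set $I$ of size $|Z|+1$.*

The proof is in Appendix A.

Every sequence in $\mathbb R^n$ has a subsequence of the form $\theta^k=S^k+T^k$, where $S^k\to S$, all elements of $T^k$ diverge, and the unit vectors $\omega_k=\Omega(T^k)/\|\Omega(T^k)\|$ converge to some $\omega$. Either part may be empty. The projectors $P_{T^k}^\perp$ then converge to a projector $Q$. Put $\tilde\phi=Q\phi$ and $\tilde z=Qz=\sum_j b_j\tilde\phi(t_j)$. A tilde marks the objects built from $\tilde\phi$ and $\tilde z$.

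**Lemma 3 (The Limiting Neuron).** *We have $\tilde\Gamma(X,X')>0$ whenever $|X|=|X'|\le m-|T^k|$. For such $X$, the projector $P^\perp_{X+T^k}$ converges to $\tilde P_X^\perp Q$, locally uniformly in $X$ and together with its derivatives.*

*Proof.* We have

$$\tilde\Gamma(X,X')=\langle\omega\wedge\Omega(X),\,\omega\wedge\Omega(X')\rangle,\qquad \omega_k\wedge\Omega(X)=\frac{\prod_{x\in X}p_{T^k}(x)}{\|\Omega(T^k)\|}\,\Omega(T^k+X).$$

The ratio of the products for $X$ and for $X'$ tends to $1$. Change $X$ into $X'$ one point at a time and apply Lemma 2. For large $k$, the ratios of corresponding coordinates of $\omega_k\wedge\Omega(X)$ and $\omega_k\wedge\Omega(X')$ then lie between two positive constants. Hence $\omega\wedge\Omega(X)$ and $\omega\wedge\Omega(X')$ have the same signs and the same zeros, coordinate by coordinate.

These vectors cannot vanish for all $X$ of the given size. Indeed, the $\Omega(X)$ span $\bigwedge^{|X|}\mathbb R^m$, and $|X|+|T^k|\le m$. So none of them vanishes, and their inner products are positive.

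For bounded $X$ and large $k$, the space $V_{X+T^k}$ is the orthogonal sum of $V_{T^k}$ and $P_{T^k}^\perp V_X$. The projected divided differences converge, with all derivatives, to a basis of $\tilde V_X$. This gives the second claim. ∎

Since $m-|T^k|\ge2|S|+1$, Sections 3.1 and 3.2 apply to $\tilde\phi$ at width $|S|$.

**Lemma 4 (Small Loss Forces Recovery).** *Suppose that $N=n$, or that $N>n$ and the teacher is positive. If $f_z(\theta^k)\to0$, then $N=n$ and the sorted $\theta^k$ converge to $(t_1,\dots,t_n)$.*

*Proof.* Along any subsequence as above, Lemma 3 gives $\tilde z\in\tilde V_S$. For a positive teacher, (7) shows that $S$ contains every $t_j$. For $N=n$ and arbitrary signs we have $|S|+N\le m-|T^k|$. So the vectors $\tilde\phi(t_j)$ with $t_j\notin S$ are independent modulo $\tilde V_S$, and again $S$ contains every $t_j$. In both cases $n\ge|S|\ge N\ge n$, which proves the claim. ∎

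**Proposition 1 (Repulsion from Infinity).** *Let the teacher be positive and let $\ell>0$. There are $\delta_0>0$ and $R\ge1$ with the following property. Suppose that $y,y',y''$ are within $\delta_0$ of $z$, that $f_y(\theta)\ge\ell$, and that $\|\nabla f_y(\theta)\|\le\delta_0$. Then*

$$\theta_i\,A_\theta^{y'}(\theta_i)\,h_\theta^{y''}(\theta_i)<0\qquad\text{whenever } |\theta_i|\ge R .$$

*Proof.* Otherwise there are counterexamples with $y_k,y_k',y_k''\to z$, $\nabla f_{y_k}(\theta^k)\to0$, and a diverging offending center. Pass to a subsequence $\theta^k=S^k+T^k$ as above.

By Lemma 3, $S$ is a stationary point of $\tilde f$ with $\tilde f(S)\ge\ell$. Let $Y$ be its set of centers of odd multiplicity. Then $E=S+Y$ is even and omits a teacher center. By Theorem 1, $\tilde h_S$ changes sign at each point of $Y$. If $S$ is empty, then so are $Y$ and $E$.

Let $w_k\to z$ be any sequence. Locally uniformly in $t$,

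$$p_{T^k}(t)\,h^{w_k}_{\theta^k}(t)=\langle w_k,P_{\theta^k}^\perp\phi[S^k+t]\rangle\ \longrightarrow\ \tilde h_S(t).$$

So $h^{w_k}_{\theta^k}$ has a set of zeros $Y^k\to Y$. Put $E^k=S^k+Y^k$, so that $E^k\to E$.

Add $m$ auxiliary centers with weight zero to the teacher. Their neurons span $\mathbb R^m$, so we can write $w_k=\sum_jb_j^k\phi(t_j)$ with $b_j^k\to b_j\ge0$. For any sub-multiset $U$ of $T^k$ and any $s\in\mathbb R$, formula (6) with $\kappa=\kappa_{E^k+U}$ gives

$$\frac{h^{w_k}_{E^k+U}(s)}{p_U(0)\,\kappa(s,0)}=\sum_jb_j^k\,p_{E^k}(t_j)\cdot\frac{p_U(t_j)}{p_U(0)}\cdot\frac{\kappa(s,t_j)}{\kappa(s,0)}.$$

The numbers $b_j^kp_{E^k}(t_j)$ have nonnegative limits, and at least one limit is positive. The ratios $p_U(t_j)/p_U(0)$ tend to $1$. With $Z=E^k+U$,

$$\frac{\kappa(s,t_j)}{\kappa(s,0)}=\frac{\sum_ID_I(Z+s)D_I(Z+t_j)}{\sum_ID_I(Z+s)D_I(Z+\{0\})}.$$

By Lemma 2, this lies between positive constants independent of $s$, $U$ and $k$. Hence, for large $k$,

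$$h^{w_k}_{E^k+U}\ \text{ has the sign of }\ p_U(0)\ \text{ on all of }\mathbb R. \tag{8}$$

Let $t\in T^k$ and $\varepsilon=(\operatorname{sgn}t)^{|Y|}$. For large $k$, $\varepsilon$ is the sign of $p_{Y^k}(t)$. By Lemma 1(b),

$$h^{w_k}_{\theta^k}=p_{Y^k}\,h^{w_k}_{E^k+T^k},\qquad p_{Y^k}\,A^{w_k}_{\theta^k}=A^{w_k}_{E^k+T^k}.$$

Lemma 1(a) and (8) now give

$$\operatorname{sgn}h^{w_k}_{\theta^k}(t)=\varepsilon\operatorname{sgn}p_{T^k}(0),\qquad \operatorname{sgn}A^{w_k}_{\theta^k}(t)=\varepsilon\operatorname{sgn}p_{T^k-t}(0).$$

Use the first formula with $w_k=y_k''$ and the second with $w_k=y_k'$. The product has the sign of $-t$, contradicting the choice of the counterexamples. ∎

### 3.4 Global Convergence: Every Start Succeeds

Let $e=P_\theta^\perp y$ and $J=\partial e/\partial\theta$, so that $\nabla f_y=J^Te$. Consider the iteration

$$\theta^{k+1}=\theta^k+d^k,\qquad (J_k^T\Pi_kJ_k+\lambda_k\mathrm{Id})\,d^k=-\nabla f_y(\theta^k), \tag{9}$$

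where $\Pi_k$ is any orthogonal projector. The choice $\Pi_k=0$ is gradient descent. The choice $\Pi_k=\mathrm{Id}$ is Levenberg–Marquardt with the Golub–Pereyra Jacobian. The choice $\Pi_k=P_{\theta^k}^\perp$ is Kaufman's variant.

Call a run *regular* if it satisfies two conditions:

- **(R1)** $\inf_k\lambda_k>0$, the loss is nonincreasing, and $\nabla f_y(\theta^k)\to0$.
- **(R2)** No iterate has two exactly equal centers.

We assume neither bounded iterates nor a lower bound on the gaps. Proposition 2 shows that, in our three models, one constant damping makes the run from every start with distinct centers regular.

**Theorem 2 (Convergence from Every Start).** *Let the teacher be positive.*

*(i) Let $n\ge N$. For every $\ell>0$ there is $\delta>0$ such that, if $\|y-z\|\le\delta$, every regular run satisfies $\lim_k f_y(\theta^k)<\ell$. In particular, for $y=z$ the loss tends to zero.*

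*(ii) Let $n=N$. There is $\delta>0$ such that, if $\|y-z\|\le\delta$, the global minimizer of $f_y$ exists and is unique up to order, and every regular run converges to it. For $y=z$, the centers and weights converge to those of the teacher.*

*(iii) Let $n<N$ and $y=z$. Every regular run is bounded. Its limit points are stationary and have distinct centers and positive output weights.*

*Proof.* **The step as a velocity field.** Put $\xi_k=\Pi_kJ_kd^k$. Taking the inner product of (9) with $d^k$ gives $\|\xi_k\|^2+\lambda_k\|d^k\|^2\le\|d^k\|\,\|\nabla f_y(\theta^k)\|$. Therefore

$$\|d^k\|\le\frac{\|\nabla f_y(\theta^k)\|}{\lambda_k},\qquad\|\xi_k\|\le\frac{\|\nabla f_y(\theta^k)\|}{2\sqrt{\lambda_k}}. \tag{10}$$

Both tend to zero along a regular run. Equation (9) also reads $\lambda_kd^k=-J_k^T(e_k+\xi_k)$, and the $i$th column of $J$ is $-(\partial_iP_\theta)y$. Since $A^e=0$ and $h^e=h^y$, Lemma 1(c) gives

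$$d_i^k=v_k(\theta_i^k),\qquad v_k=\frac{A^y_{\theta^k}h^{y_k}_{\theta^k}+A^{y_k}_{\theta^k}h^y_{\theta^k}}{2\lambda_k},\qquad y_k:=y+2\xi_k\to y. \tag{11}$$

**Choice of constants.** Fix $\ell>0$ and take $\delta_0,R$ from Proposition 1. The stationary points of $f_z$ in $[-R,R]^n$ with loss at least $\ell$ form a compact set. By Theorem 1(i) and continuity, there are an open neighborhood $\mathcal U$ of this set and $\eta>0$ such that

$$(A_\theta^{y'}h_\theta^{y''})'(t)>0 \tag{12}$$

whenever $\theta\in\mathcal U$, $t$ is within $\eta$ of a center, and $y',y''$ are within $\eta$ of $z$. By compactness, we can choose $\delta<\min(\delta_0,\eta)$ so that, for $\|y-z\|\le\delta$, all stationary points of $f_y$ in $[-R,R]^n$ with loss at least $\ell$ lie in $\mathcal U$.

**Runs whose loss stays at least $\ell$.** Consider such a regular run, with $\|y-z\|\le\delta$. For large $k$, the steps are shorter than $1$. By Proposition 1 and (11), every center of modulus at least $R$ then moves toward the origin. So the run is bounded.

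Its limit points are stationary, and by Proposition 1 they lie in $[-R,R]^n$. Hence $\theta^k\in\mathcal U$ for large $k$.

By (11) and (12), a distance between two centers that lies in $(0,\eta]$ now increases at the next step. Since $d^k\to0$, a distance above $\eta$ eventually cannot fall below $\eta/2$ in one step. By (R2), all distances are therefore bounded below, and every limit point $\bar\theta$ has distinct centers. Its gaps in fact exceed $\eta$, because $g_{\bar\theta}$ vanishes at all centers and satisfies (12).

**Proof of (i).** Suppose the claim fails for data arbitrarily close to $z$. The corresponding points $\bar\theta$ accumulate at a stationary point of $f_z$ with loss at least $\ell$ and gaps at least $\eta$. This contradicts Theorem 1(ii).

**Proof of (ii).** At the teacher, $\nabla^2f_z=J^TJ$ and the columns of $J$ are $-b_iP^\perp\phi'(t_i)$. They are independent, because the $2n$ vectors $\phi(t_i),\phi'(t_i)$ are.

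Choose disjoint closed balls of one small radius around the $n!$ orderings of the teacher. For all $y$ near $z$, the function $f_y$ is strongly convex on each ball and has an interior minimizer there. By Lemma 4, $f_z\ge2\ell$ outside the balls for some $\ell>0$. For $y$ near $z$, we also have $\sup_\theta|f_y-f_z|<\ell$.

So $\{f_y<\ell\}$ is nonempty and lies in the balls, which proves existence and uniqueness. By (i), every regular run enters this set and stays in it. Since $d^k\to0$, the run eventually stays in one ball. Since its gradient tends to zero, it converges to the minimizer there.

**Proof of (iii).** Take $\ell=\inf f_z$, which is positive by Lemma 4, and apply Theorem 1(ii) to the limit points. ∎

### 3.5 What Was Removed: The Local Minima of the Joint Problem

**Question 3.** *Would the joint method have succeeded as well?*

Let $\ell_\nu$ be the infimum of the loss over networks of width $\nu$.

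**Theorem 3 (Transformation of Local Minima to Saddle Points).** *Let the teacher be positive and let $1\le\nu<\min(n,N)$.*

*(i) We have $\ell_\nu>\ell_{\nu+1}$, and $F_z$ has a local minimum $(\theta,a)$ with value $\ell_\nu$.*

*(ii) Joint gradient descent and joint Levenberg–Marquardt, with bounded and sufficiently large damping, never get below $\ell_\nu$ when started close enough to $(\theta,a)$.*

*(iii) If $\nu=n-1$, then $\theta$ is a stationary point of $f_z$ with the same value and a negative Hessian eigenvalue. If $\nu<n-1$, then $f_z(\theta)<\ell_\nu$.*

*Proof.* (i) We first show that a best network of width $\nu$ exists. By Lemma 4, $\ell_\nu>0$. Let $c^\rho$ minimize $f_z(c)+\rho\|c\|^2$ over $\mathbb R^\nu$. Since $\rho\|c^\rho\|^2\le f_z(0)$, the gradient $\nabla f_z(c^\rho)=-2\rho c^\rho$ tends to zero as $\rho\downarrow0$. By (4), also $c_i^\rho\,g_{c^\rho}(c_i^\rho)\ge0$. Proposition 1 shows that $c^\rho$ stays bounded, and any limit point $c$ is a global minimizer.

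By Theorem 1, $c$ has distinct centers and positive weights $\alpha_i$. For its residual $e$, the function $\langle e,\phi(t)\rangle$ is $p_c(t)^2$ times a positive function. In particular, one more neuron lowers the loss, and

$$\langle e,\phi''(c_1)\rangle>0. \tag{13}$$

Replace the first neuron by $n-\nu+1$ copies. Give them weights with sum $\alpha_1$, of which $\beta_0$ is positive and all the other $\beta_j$ are negative. This defines $(\theta,a)$.

Now perturb all parameters slightly, and let $s_j$ be the centers of the copies. Put

$$\bar\beta=\sum_j\beta_j,\qquad\bar s=\frac1{\bar\beta}\sum_j\beta_js_j,\qquad\epsilon_j=s_j-\bar s,\qquad\Sigma=\sum_j\beta_j\epsilon_j^2.$$

Since $\beta_0\epsilon_0=\sum_{j\ge1}|\beta_j|\epsilon_j$, the Cauchy–Schwarz inequality gives, with a locally uniform constant,

$$\Sigma\le-\frac{\bar\beta}{\beta_0}\sum_{j\ge1}|\beta_j|\epsilon_j^2\le-C^{-1}\|\epsilon\|^2 .$$

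Merging the copies into $\bar\beta\phi(\bar s)$ gives a network of width $\nu$, with a residual $\bar e$ close to $e$. By Taylor's formula and (13),

$$F_z=\tfrac12\|\bar e\|^2-\tfrac12\Sigma\,\langle\bar e,\phi''(\bar s)\rangle+O(\|\epsilon\|^3)\ \ge\ \ell_\nu .$$

(ii) This is the standard capture argument (Absil et al., 2005). On a small ball around $(\theta,a)$ we have $F_z\ge\ell_\nu$ and the Łojasiewicz inequality $\|\nabla F_z\|\ge C^{-1}(F_z-\ell_\nu)^\gamma$, with $0<\gamma<1$.

Let the damping be bounded and at least the Lipschitz constant of $\nabla F_z$ on this ball. A step $d$ from the concentric ball of half the radius stays in the larger ball, and lowers $F_z$ by at least a constant times $\|\nabla F_z\|\,\|d\|$. By concavity, $\|d\|$ is at most a constant times the decrease of $(F_z-\ell_\nu)^{1-\gamma}$. Summing shows that a run started close enough never leaves the smaller ball.

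(iii) If $\nu=n-1$, then $\theta=c+c_1$ and $h_c(c_1)=0$. By Lemma 1(b), the fit is unchanged and $g_\theta=g_c$. So $\theta$ is stationary, and Theorem 1(i) applies. If $\nu<n-1$, then $V_\theta$ contains $V_c$ and $\phi''(c_1)$, so (13) gives $f_z(\theta)<\ell_\nu$. ∎

**Remark 2.** Let $n\ge N\ge2$, and draw the initial parameters from any everywhere positive density. The joint methods in (ii) fail with positive probability, while every regular VarPro run from the same centers succeeds. Part (iii) also shows that the number of negative Hessian eigenvalues is not conserved at collisions.

### 3.6 The Converse: A Sign Invariant

**Question 4.** *Is the sign condition on the teacher necessary?*

**Theorem 4 (Mixed Signs Create Traps).** *Let $n=N\ge2$, and let the teacher have weights of both signs. Suppose that the reduced function of width $n-1$ attains its infimum on $\mathbb R^{n-1}$. Then there is a nonempty open set $\mathcal W\subset\{\theta_1<\dots<\theta_n\}$ on which $f_z$ is bounded away from zero. A continuous path starting in $\mathcal W$ cannot leave it as long as its centers stay distinct and its loss stays at most its initial value.*

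*Proof.* Let $S$ attain the infimum $\ell$. By linear independence, $\ell>0$. Consider

$$\mathcal L=\{\theta_1\le\dots\le\theta_n:\ f_z(\theta)<\ell\}.$$

On $\mathcal L$, no $A_\theta(\theta_i)$ vanishes. Otherwise, by Lemma 1(a), $n-1$ centers would achieve a loss below $\ell$. So the word

$$\tau(\theta)=\big(\operatorname{sgn}A_\theta(\theta_1),\dots,\operatorname{sgn}A_\theta(\theta_n)\big)$$

is locally constant on $\mathcal L$.

It suffices to show that $\tau$ is not constant. We then let $\mathcal W$ consist of the points of $\mathcal L$ with distinct centers whose word differs from the word at the teacher. This set is open and nonempty, the paths in question cannot leave it, and Lemma 4 bounds $f_z$ from below on it.

Suppose that $\tau$ is constant. Since $\ell>0$ and the neurons span $\mathbb R^m$, the analytic function $h_S$ is not identically zero.

Let $c\in S$ have multiplicity $\mu$ and occupy the sorted positions $j,\dots,j+\mu-1$. We have $A_S(c)\ne0$. Otherwise $c$ could be dropped without changing the fit, and replacing it by a point where $p_Sh_S\neq0$ would lower the loss. Since $S$ is stationary, (4) gives $h_S(c)=0$.

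For $s$ near $c$,

$$P_{S+s}z=P_Sz+\beta(s)q_S(s),\qquad \beta(s)=h_S(s)/\kappa_S(s,s).$$

Thus $S+s\in\mathcal L$ for $s\neq c$ close to $c$. Write $q_S(s)=(B_s\phi)[S+s]$ with $\deg B_s<n$. Lemma 1(a) gives $B_s(s)=1$, and

$$A_{S+s}(t)=(t-s)A_S(t)+\beta(s)B_s(t).$$

So $A_{S+s}(s)=\beta(s)$. Put $\gamma(s)=A_{S+s}(c)$. Then $\beta(c)=\gamma(c)=0$ and

$$\beta'(c)-\gamma'(c)=A_S(c)\ne0 .$$

Hence at least one of $\beta,\gamma$ changes sign at $c$. Their four signs $\beta^\pm,\gamma^\pm$, taken just right and just left of $c$, are therefore not all equal.

Compare the positions $j,\dots,j+\mu$ of $\tau(S+s)$ for $s<c$ and for $s>c$. Since $\tau$ is constant,

$$(\beta^-,\gamma^-,\dots,\gamma^-)=(\gamma^+,\dots,\gamma^+,\beta^+).$$

If $\mu\ge2$, this makes all four signs equal. So $\mu=1$, and then necessarily $\beta^-\ne\gamma^-$, which means $\tau_j\ne\tau_{j+1}$.

This holds for every $c\in S$, so $\tau$ alternates. At the teacher, the numbers $p_\theta'(\theta_i)$ alternate in sign as well. By (3), all the $b_i$ have one sign, a contradiction. ∎

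## 4. Examples: Radial-Basis Networks, Exponential Sums and Sigmoids

### 4.1 The Three Models

Let $x_1<\dots<x_m$ be arbitrary samples, and consider

$$\phi(t)_l=e^{-(x_l-t)^2},\qquad\phi(t)_l=e^{tx_l},\qquad\phi(t)_l=\frac1{1+e^{t-x_l}}.$$

The first is the radial-basis neuron of Gan et al. (2025). The second is the classical application of VarPro.

**Proposition 2 (One Damping Serves All Starts).** *All three neurons satisfy (TP). For every $y$ there is $\lambda_*$ such that (9), with any bounded sequence $\lambda_k\ge\lambda_*$, gives a regular run from every start with distinct centers. On each segment $[\theta^k,\theta^{k+1}]$, the centers stay distinct and $f_y\le f_y(\theta^k)$.*

*Proof.* For exponentials, the Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that

$$D_I(S)=C_I\int\exp\operatorname{tr}\big(\operatorname{diag}(S)\,U\operatorname{diag}(x_I)\,U^*\big)\,dU,$$

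where $C_I>0$ and $dU$ is Haar measure on the unitary group of order $|S|$. The Gaussian case reduces to this one, since $e^{-(x-t)^2}=e^{-x^2}e^{2tx}e^{-t^2}$. For sigmoids, Cauchy's determinant gives, with another constant $C_I>0$,

$$D_I(S)=C_I\prod_{i<j}\frac{e^{s_j}-e^{s_i}}{s_j-s_i}\ \prod_{l\in I,\ s\in S}\frac1{e^{x_l}+e^s}.$$

This proves (TP).

In each case, after a positive factor independent of $I$ is removed, the first and second derivatives of $D_I$ are bounded by a constant times $D_I$. Hence $\omega=\Omega(\theta)/\|\Omega(\theta)\|$ has bounded first and second derivatives on $\mathbb R^n$. So does $P_\theta^\perp$, because $\langle u,P_\theta^\perp v\rangle=\langle\omega\wedge u,\omega\wedge v\rangle$. Thus $J$ and $\nabla f_y$ are bounded and Lipschitz.

Let $L$ be a Lipschitz constant of $\nabla f_y$. For $\lambda_k\ge L$ and $0\le\rho\le1$,

$$f_y(\theta^k+\rho d^k)\le f_y(\theta^k)+\tfrac\rho2\langle\nabla f_y(\theta^k),d^k\rangle\le f_y(\theta^k)-\tfrac{\rho\lambda_k}2\|d^k\|^2. \tag{14}$$

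So $d^k\to0$. The matrices in (9) are bounded, so $\nabla f_y(\theta^k)\to0$.

By symmetry, columns $i$ and $j$ of $J$ agree where $\theta_i=\theta_j$. Their difference therefore has norm at most $C|\theta_i-\theta_j|$. Since $\lambda_kd^k=-J_k^T(e_k+\xi_k)$, the bound (10) gives $|d_i^k-d_j^k|\le\frac12|\theta_i^k-\theta_j^k|$ once $\lambda_*$ is large. The centers thus stay distinct along each segment. ∎

**Remark 3.** Adaptive damping is also covered. At each step, start from a value in a fixed compact subset of $(0,\infty)$ and double it until the first inequality in (14) holds at $\rho=1$. The same argument gives (R1). Theorem 2 then applies unless an iterate lands exactly on a collision.

**Corollary 1 (Sign Dichotomy).** *Fix a Gaussian or exponential teacher of width $n$ and a compact interval of positive length. Sample the teacher at $m$ equally spaced points spanning the interval, with $m$ sufficiently large. For the iteration of Proposition 2 at width $n$, the following are equivalent:*

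1. *The teacher's output weights all have the same sign.*
2. *The teacher is recovered from every start with distinct centers.*
3. *The loss tends to zero from almost every start.*

*Proof.* Theorem 2 and Proposition 2 show that the first statement implies the second, which clearly implies the third. If the signs are mixed, Appendix B shows that the infimum in Theorem 4 is attained for large $m$. By Proposition 2, runs starting in $\mathcal W$ stay there, so the third statement fails. ∎

### 4.2 Opposite Signs: Extra Neurons Do Not Remove the Trap

**Theorem 5 (Spurious Minima of Wide Students).** *Take Gaussian or exponential neurons, arbitrary samples, and a teacher with $N=2$ and $b_1b_2<0$. For every width $2\le n\le m/2-1$, the function $f_z$ has a strict local minimum $(c_0,\dots,c_0)$ with positive loss.*

*Proof.* We may assume $b_1<0<b_2$. The ratio $\phi(t_2)_l/\phi(t_1)_l$ increases strictly with $l$, and $n+1<m-n$. So $z_{n+1}<0$ or $z_{m-n}>0$. The reflection $(x,t,z)\mapsto(-x,-t,-z)$ exchanges the two cases, so assume $z_{n+1}<0$.

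Write $c^{(j)}$ for the multiset of $j$ copies of $c$, and put

$$u_j=q_{c^{(j)}}(c),\qquad\psi_j(t)=\langle u_j,\phi(t)\rangle=(t-c)^j\kappa_{c^{(j)}}(c,t),$$

$$\alpha_j(c)=\langle z,u_j\rangle=b_1\psi_j(t_1)+b_2\psi_j(t_2).$$

Then $\alpha_n(t_1)>0$.

As $c\to-\infty$, the formula for $D_I(c^{(j)})$ shows that the row set $\{1,\dots,j\}$ dominates. So $V_{c^{(j)}}$ tends to the span of the first $j$ coordinate vectors. Hence $u_n/\|u_n\|$ tends to the $(n+1)$st coordinate vector, with the sign fixed by $\psi_n(t_2)>0$. It follows that $\alpha_n(c)<0$ for very negative $c$. The analytic function $\alpha_n$ therefore changes from negative to positive at some $c_0<t_1$.

Take $c=c_0$ and $j\le n$. On $(c,\infty)$, the ratio $\psi_{j+1}/\psi_j$ is positive, and it tends to zero at $c$. It is also injective. Indeed, equal values at $t\ne t'$ would give a nonzero vector of $V_{c^{(j+2)}}$ orthogonal to $V_{c^{(j)}+t+t'}$, contradicting (1). So the ratio is strictly increasing. Equivalently, $\psi_j(t_2)/\psi_j(t_1)$ increases strictly with $j$. Since $\alpha_n(c_0)=0$, we obtain

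$$\alpha_{n-1}(c_0)<0<\alpha_{n+1}(c_0).$$

By Lemma 1(a), $A_{c^{(n)}}(c)<0$ near $c_0$. By (4),

$$\frac d{dc}f_z(c,\dots,c)=-n\,A_{c^{(n)}}(c)\,\alpha_n(c).$$

So $c_0$ is a strict local minimum along the diagonal.

At $\theta=(c_0,\dots,c_0)$, Lemma 1(b) gives $h_\theta'(c_0)=\alpha_{n+1}(c_0)>0$. Thus the loss is positive and $g_\theta'(c_0)<0$. By (5), the Hessian is positive definite on the vectors with zero sum. By symmetry, the gradient at every diagonal point is orthogonal to these vectors. Hence $\theta$ is a strict local minimum. ∎

## 5. Conclusion

For the networks studied here, the decisive effect of variable elimination occurs where neurons collide. With a positive teacher, collisions contain local minima of the joint objective. In the reduced objective, every suboptimal stationary collision repels in all splitting directions, and diverging centers are driven back. The standard VarPro iterations therefore converge from every start with distinct centers. For Gaussian and exponential neurons on fine grids at matching width, no other teachers have this property, apart from an overall change of sign.

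We prove no bound on the number of iterations, and the admissible noise level is not explicit. We also do not estimate how often the joint method fails, beyond showing that the probability is positive. The proofs use the order of the real line, and neurons with several nonlinear parameters remain open.

## Appendix A

*Proof of Lemma 2.* We may assume $s<s'$. Let $K=[s-1,s'+1]$. If $Z\subset K$, the claim follows by compactness.

Suppose that $Z=X+t$ with $t\notin K$, and define

$$[u,v]=(v-u)\,D_I(X+u+v).$$

This is the $I$th coordinate of $\Omega(X)\wedge\phi[X+u]\wedge\phi[X+v]$. It is therefore a $2\times2$ determinant in the quotient of $\mathbb R^I$ by the restriction of $V_X$. Such determinants satisfy the Plücker relation

$$[s,t][s',t']-[s,t'][s',t]=[s,s'][t,t'].$$

For $\chi(t)=[s,t]/[s',t]$, this becomes

$$\chi(t)-\chi(t')=\frac{[s,s']\,[t,t']}{[s',t]\,[s',t']}.$$

By (TP), $[u,v]$ has the sign of $v-u$. So $\chi$ decreases on each of the rays $t<s$ and $t>s'$, and every value on the left ray is below every value on the right ray. Hence

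$$\chi(s-1)\le\chi(t)\le\chi(s'+1)\qquad(t\notin K).$$

The ratio in the lemma equals $\chi(t)\,(t-s')/(t-s)$. Outside the interior of $K$, the last factor lies in $[\Lambda^{-1},\Lambda]$, where $\Lambda=1+s'-s$. So the ratio is at most $\Lambda^2$ times its value with $t$ replaced by $s'+1$. It is at least $\Lambda^{-2}$ times its value with $t$ replaced by $s-1$. Fewer than $m$ such replacements reduce each bound to the case $Z\subset K$. ∎

## Appendix B

We show that, in the setting of Corollary 1 with $n\ge2$, the reduced function of width $n-1$ attains its infimum for all large $m$.

Up to a factor depending only on $t$, the neuron is $w(x)e^{rtx}$, where $(w,r)=(1,1)$ or $(e^{-x^2},2)$. Let $\Delta$ be the grid spacing. Regard the teacher $z$ as a function on the interval, and regard sample vectors as step functions.

Suppose that the infimum is not attained for infinitely many $m$. For these $m$, minimizing sequences are unbounded. So we can choose $n-1$ distinct centers $\theta_i$, one of modulus at least $m$, whose loss is within $1$ of the infimum. Let $u_m$ be the corresponding fit. It is bounded in $L^2$, being a projection of the sampled teacher.

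The sequence $v_m=(u_m(x_l)/w(x_l))_l$ is annihilated by

$$\prod_{i=1}^{n-1}(\partial_\Delta-\zeta_i),\qquad\zeta_i=\frac{e^{r\theta_i\Delta}-1}{\Delta},$$

where $\partial_\Delta$ is the forward difference quotient. For the large center, $|\zeta_i|\to\infty$.

Pass to a subsequence along which $v_m$ converges weakly in $L^2$ to some $v$ and each $\zeta_i$ converges in $[-\infty,\infty]$. Divide each divergent factor by $-\zeta_i$, and sum by parts against a smooth compactly supported test function. In the limit,

$$\prod\Big(\frac d{dx}-\zeta_i\Big)v=0,$$

where the product runs over the at most $n-2$ finite limits.

Thus $u=wv$ is a uniform limit of networks of width at most $n-2$. It differs from $z$, because $z/w$ has $n$ distinct exponents. The neurons span a dense subspace of $L^2$, so adding one neuron strictly improves $u$. Hence some fixed network $u'$ of width $n-1$ satisfies $\|z-u'\|_{L^2}<\|z-u\|_{L^2}$.

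On the other hand, weak lower semicontinuity, the near-optimality of $u_m$ and the convergence of Riemann sums give

$$\|z-u\|_{L^2}\le\liminf_m\|z-u_m\|_{L^2}\le\|z-u'\|_{L^2}.$$

This is a contradiction. ∎

## References

- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- R. Barboni, G. Peyré and F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.
- D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.
- T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
- M. Dus. Grassmannian geometry and global convergence of variable projection for neural networks. arXiv:2601.22897, 2026.
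- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- M. Gan, G.-Y. Chen, Y. Yi, J. Chen and L. Wang. A saddle point remedy: power of variable elimination in non-convex optimization. arXiv:2511.01234, 2025.
- G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 1973.
- C. Itzykson and J.-B. Zuber. The planar approximation. II. *J. Math. Phys.* 21, 1980.
- D. L. B. Jupp. The "lethargy" theorem: a property of approximation by γ-polynomials. *J. Approx. Theory* 14, 1975.
- M. Kalra, M. Ferreira Da Costa and K. Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593, 2026.
- D. W. Kammler. Least squares approximation of completely monotonic functions by sums of exponentials. *SIAM J. Numer. Anal.* 16, 1979.
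- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- L. Kaufman. A variable projection method for solving separable nonlinear least squares problems. *BIT* 15, 1975.
- P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*, 2023.
- S. Michelena, M. Ferreira Da Costa and J. Picheral. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585, 2026.
- A. Ruhe and P.-Å. Wedin. Algorithms for separable nonlinear least squares problems. *SIAM Review* 22, 1980.
- K. J. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner and J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595, 2026.
- G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. *Information and Inference* 7, 2018.
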